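# Fully Distribution-Free Lot Sizing: The Fixed Ordering Cost Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm orders a durable product over $n$ periods, backlogs unmet demand, and faces stationary costs that include a fixed charge per order. It has no information about demand and is compared with a planner who knows every demand in advance. We find the best-possible competitive ratio for total cost, including its leading constant, as $n\to\infty$ with the costs held fixed. If stock may be discarded, the ratio is asymptotic to $\sqrt{\ln n}$ for deterministic strategies and to $\sqrt{(\ln n)/2}$ for randomized ones. If it may not, the ratio is asymptotic to $\ln n/\ln\ln n$ for both. The deterministic upper bounds hold for every nondecreasing concave ordering cost. For fixed-plus-linear ordering costs we also obtain sharp asymptotics for profit maximization under a margin condition, for whole-unit demand over an unbounded horizon as the fixed charge grows, and, with disposal, for several products with monotone subadditive joint setup costs.

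*Key words:* lot sizing; distribution-free; competitive analysis; randomized strategies; value of information

## 1. Introduction

This paper asks how much a firm with economies of scale in ordering must lose by knowing nothing about demand. Each order is placed, and its size fixed, before the period's demand is seen. No distribution, bound or forecast is given. The benchmark is the optimal plan for the realized demands, that is, the solution of the lot-sizing problem of Wagner and Whitin [12] with backlogging (Zangwill [16]).

The question comes from Wagner [13]. For durable products with backlogging, he obtains a finite worst-case guarantee on profit when there are no fixed ordering costs, using a strategy that never holds stock. He gives a two-period example with fixed costs in which his performance ratio is infinite, and he asks whether randomization helps. A companion paper (Wagner [14]) studies cost minimization with period-dependent costs by linear-fractional programming. To our knowledge, the growth rate of the best-possible ratio under fixed ordering costs has not been determined, even for stationary costs.

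Constant ratios are known for several neighboring problems. For the heuristics studied by Axsäter [1] and van den Heuvel and Wagelmans [11], the best ratio is 2, but the size of a lot is settled after the demands it covers have been seen. In the make-to-order models of Dooly et al. [4] and Buchbinder et al. [3], neither player holds stock. Moseley et al. [8] and Azar and Lewkowicz [2] allow both holding and backlogging, but neither player may serve a request before it is announced. Regret analyses such as that of Lugosi et al. [7] compare with a fixed decision instead of the optimal plan. In our problem the offline planner can stock up for demand that the online player has not heard of, and no constant ratio is possible.

**1.1. Contributions.** With stationary costs and a positive fixed ordering cost, the best-possible competitive ratio over $n$ periods is $(1+o(1))R(n)$, where $R(n)$ is as follows (Theorems 3.1 and 4.1).

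| | Deterministic | Randomized |
|---|---|---|
| Stock may be discarded | $\sqrt{\ln n}$ | $\sqrt{(\ln n)/2}$ |
| Stock may not be discarded | $\ln n/\ln\ln n$ | $\ln n/\ln\ln n$ |

*Table 1. The function $R(n)$ for the four classes of strategies.*

Discarded stock earns no refund. Even so, the best rate can be reached only by buying stock that nobody has asked for and throwing some of it away. Randomization improves the leading term by a factor of $\sqrt2$ with disposal, and not at all without it. The randomized lower bounds use independent demands with known distributions, so they also give the worst-case value of perfect information in stochastic lot sizing (Corollary 4.1).

For fixed-plus-linear ordering costs we prove three further results.

- On instances where the offline planner keeps at least a fraction $\gamma$ of the gross margin, the best value of Wagner's performance ratio is $(1+o(1))\frac{1-\gamma}{\gamma}R(n)$ (Theorem 5.1).
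- With whole-unit demand, the competitive ratio is finite over an unbounded, unknown horizon. It is $(1+o(1))R(K)$ as the fixed cost $K$ grows (Theorem 5.2).
- With disposal and several products sharing a monotone subadditive setup cost, the first row of Table 1 is multiplied by $\sqrt\chi$, where $\chi$ is the largest factor saved by ordering jointly (Theorem 5.3).

Several ingredients are borrowed. Ordering once the accumulated delay cost reaches a threshold is the rule of Dooly et al. [4], and Karlin et al. [6] randomize that threshold. A logarithmic relation between holding and setup costs appears offline in van den Heuvel and Wagelmans [10]. The rate $\ln n/\ln\ln n$, and the geometric scales behind it, parallel online facility location (Fotakis [5]). The randomized lower bounds use the principle of Yao [15]. The main new ingredient is a stock cap that decays hyperbolically with the time since the next-to-last order, analyzed one time scale at a time.

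**Outline of this paper.** Section 2 sets up the model. Sections 3 and 4 treat the cases with and without disposal. Section 5 covers profit, unbounded horizons and several products, and §6 lists open questions.

## 2. Preliminaries

**2.1. Notation.** We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, and let $\delta(q)$ be the indicator of $q>0$. For demands $\mathbf d=(d_1,\dots,d_n)\ge\mathbf 0$, put $d[a,b]=\sum_{t=a}^b d_t$ and $D=d[1,n]$, with $d_{n+1}=0$. Let
$$\Lambda=1+\ln n,\qquad G=\lceil\Lambda(\ln\Lambda)^2\rceil,\qquad \varepsilon=1/\ln\Lambda .$$
Except in §5.2, asymptotic notation refers to $n\to\infty$ with the costs fixed. It is always uniform in the demands.

**2.2. Model derivation.** The unit purchase, holding and shortage costs are $c,h,s>0$, and the unit revenue is $r>c$. Put $\kappa=\max\{1,s/h\}$, so that $\min\{h,s\}=s/\kappa$.

An order of size $q$ costs $cq+f(q)$, where $f$ is concave and nondecreasing, $f(0)=0$, and $f(q)>0$ for $q>0$. Thus $f$ is subadditive and $f(q)/q$ is nonincreasing. The *fixed cost* is $K=\lim_{q\downarrow0}f(q)$, and the main example is $f=K\delta$. If $K>0$, then for every $\zeta>0$ concavity gives an $L$ such that
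$$K\le f(q)\le(1+\zeta)K+Lq\qquad(q>0).\tag{1}$$

In period $t$ the firm orders $q_t\ge0$ and discards $w_t\in[0,I_{t-1}^+]$. Then $d_t$ is revealed and
$$I_t=I_{t-1}+q_t-w_t-d_t,\qquad I_0=0.$$
Without disposal we require $w_t=0$. A closing order $q_{n+1}=I_n^-$ fills the remaining backlog. For any plan, define
$$F=\sum_{t=1}^{n+1}f(q_t),\qquad H=\sum_{t=1}^n(hI_t^++sI_t^-),\qquad V=F+H .$$
We call $V$ the *overhead*. The cost is $C=c\sum_tq_t+V$ and the profit is $Z=rD-C$. With $f=K\delta$ and no disposal, this is the durable-product model of [13] with stationary costs and a closing order.

**2.3. Online and offline problems.** Stars denote offline optima. An online strategy knows the costs, $n$ and the past demands. Its *competitive ratio* is the least $\alpha$ such that $\mathbb E\,C(\mathbf d)\le\alpha C^*(\mathbf d)$ for every fixed $\mathbf d$. Our strategies pay nothing when $\mathbf d=\mathbf 0$, so the upper-bound proofs assume $\mathbf d\neq\mathbf 0$.

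Call a plan *regular* if it discards nothing and there are integers $0=e_0<\dots<e_m=n+1$ such that its $i$th order is placed in a period $\tau_i\in(e_{i-1},e_i]$ and has size $d[e_{i-1}+1,e_i]$.

**Lemma 2.1 (Zangwill [16]).** *For $\mathbf d\ne\mathbf 0$ and $a,b>0$, some regular plan minimizes $aF+bH$ over all plans.*

Indeed, units that never meet a demand can be deleted from a plan. What remains is a concave-cost network flow problem whose extreme flows are the regular plans. In particular, $C^*=cD+V^*$.

A regular plan partitions the periods $1,\dots,n$ into *phases*. Order $i$ has a *backlog phase* $(e_{i-1},\tau_i)$ and a *stock phase* $[\tau_i,\min\{e_i,n\}]$, either of which may be empty. If the demand of period $t$ is served by the order in period $\tau$, its *charge* is
$$\mu_t=h(t-\tau)^+d_t+s(\tau-t)^+d_t .$$
The charges sum to $H$.

For each class of strategies in Table 1, with $R=R(n)$, we prove the following two statements.

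**(U)** Some strategy in the class satisfies $\mathbb E\,C(\mathbf d)\le(1+o(1))R\,V^*(\mathbf d)+o(R)D$ for all $\mathbf d$.

**(L)** For every strategy in the class and every initial inventory, there is a possibly random demand vector, vanishing before period $G$, for which the expected overhead paid in periods $1,\dots,n$ is at least $(1-o(1))R\,\mathbb EW$, where
$$W=K+h\sum_t t\,d_t .$$
For the randomized classes, the demands are independent and their law depends on neither the strategy nor the initial inventory.

**Lemma 2.2.** *Statement (U) gives a competitive ratio of at most $(1+o(1))R$. If $K>0$, statement (L) shows that every strategy in the class has ratio at least $(1-o(1))R$.*

*Proof.* The first claim follows from $C^*=cD+V^*$. In (L) we have $D\le W/(hG)=o(W)$. Ordering everything in period 1 and using (1) gives $C^*\le(1+o(1))W$. Now average $\mathbb E\,C\le\alpha C^*$ over the demands. □

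## 3. Durable products with disposal

**Theorem 3.1.** *Suppose that stock may be discarded.*

*(a) For every $f$ as in §2.2 and every $n\ge2$, some deterministic strategy has competitive ratio at most $\sqrt{\ln n}+s/c+O(\kappa(\ln n)^{1/4})$, with an absolute implied constant.*

*(b) If $K>0$, the best-possible deterministic ratio is $(1+o(1))\sqrt{\ln n}$.*

*(c) If $K>0$, the best-possible randomized ratio is $(1+o(1))\sqrt{(\ln n)/2}$.*

We prove the theorem through the lemmas below.

**3.1. The strategy.** There are two parameters, $\beta\in(0,1]$ and $\xi\in[0,1]$. Let $t_1<\dots<t_\nu$ be the periods up to $n$ in which the strategy orders, and put $t_0=1$ and $t_{\nu+1}=n+1$. *Cycle $j$* is the interval $[t_j,t_{j+1})$, and $g_j$ is its length. Let $B_j=I_{t_j-1}^-$ be the backlog cleared by order $j$, and set
$$\varphi_j=f(B_j),\qquad \Phi=\sum_{j=1}^{\nu+1}\varphi_j .$$
The strategy follows two rules.

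1. *When to order.* Let $t<n$ lie in cycle $j$. Order in period $t+1$ if and only if $I_t<0$ and $s\sum_{v=t_j}^tI_v^-\ge\beta f(I_t^-)$.

2. *How much to keep.* Hold nothing in cycle 0. In cycle $j\ge1$ use the cap
$$u_t=\frac{\xi\,\varphi_j}{h\,(t-t_{j-1})}.$$
Order $B_j+u_{t_j}$ in period $t_j$. In each later period $t$ of the cycle, discard $(I_{t-1}-u_t)^+$.

The cap is the quantity that would have cost $\xi\varphi_j$ to hold since the next-to-last order.

A cycle starts with nonnegative stock, and the backlog never decreases within it. So $B_j$ is at most the demand of cycle $j-1$, and for $1\le j\le\nu$,
$$\beta\varphi_j\le(\text{shortage cost of cycle }j-1)\le s\,g_{j-1}B_j.\tag{2}$$

In the upper-bound proofs, $V$ is the overhead of this strategy. The quantities $F$, $H$ and $\mu_t$ belong to an arbitrary regular plan, which we call the offline plan. We write $\mu(j)$ for the sum of $\mu_t$ over cycle $j$.

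**Lemma 3.1.** *The strategy buys at most $(1+\kappa\xi/\beta)D$ units, and*
$$V\le(1+2\beta+\kappa\xi/\beta)\,\Phi+\xi Y+sD,\qquad\text{where}\quad Y=\sum_{j=1}^{\nu}\varphi_j\sum_{k=g_{j-1}}^{g_{j-1}+g_j-1}\frac1k .$$

*Proof.* By (2), $u_{t_j}\le(\kappa\xi/\beta)B_j$. This bounds the quantity bought. It also bounds the $f$-cost of order $j$ by $(1+\kappa\xi/\beta)\varphi_j$. Since $I_t^+\le u_t$, the holding cost is at most $\xi Y$.

Let $t$ be the last period of cycle $j$. Rule 1 did not fire earlier in the cycle, so the cycle's shortage cost before period $t$ is at most $\beta\varphi_{j+1}$. Period $t$ adds at most that amount again, plus $sd_t$. The total shortage cost is therefore at most $2\beta\Phi+sD$. □

**3.2. Holding costs.** A single cycle can contribute about $\varphi_j\ln n$ to $Y$. The next lemma shows that, up to small terms, each time scale is paid for only once per offline order.

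**Lemma 3.2.** *With $M=8\kappa\Lambda/\beta$, we have $Y\le(1+\ln M)\Phi+\Lambda F+H$.*

*Proof.* The terms of $Y$ with $k<Mg_{j-1}$ sum to at most $(1+\ln M)\Phi$. For the others, fix $k\le n$ and let
$$E_k=\{j\in\{1,\dots,\nu\}:\ Mg_{j-1}\le k<g_{j-1}+g_j\}.$$
For $j\in E_k$ we have $g_{j-1}\le k/8$ and $g_j>k/2$. Hence the windows $(t_j-k/4,\ t_j+k/4)$, $j\in E_k$, are disjoint.

Fix $j\in E_k$ and choose $B_j$ units of the demand of cycle $j-1$. Say the offline plan serves $B'$ of them by orders inside the window and $B''$ by orders outside it. Let $F_j$ be the $f$-cost of the offline orders inside the window. Subadditivity and concavity give
$$F_j\ge f(B')\ge (B'/B_j)\,\varphi_j .$$

Let $H_j$ be the charge of the other $B''$ units. They are demanded in $[t_j-k/8,t_j)$, so each is at least $k/8$ periods from its order. Thus $H_j\ge B''sk/(8\kappa)$. By (2), $\varphi_j/B_j\le sk/(\beta M)$, and so
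$$(B''/B_j)\,\varphi_j\le\frac{8\kappa}{\beta M}H_j=\frac{H_j}{\Lambda}.$$

Adding the two bounds gives $\varphi_j\le F_j+H_j/\Lambda$. Different $j\in E_k$ use disjoint windows and disjoint demand, so $\sum_{j\in E_k}\varphi_j\le F+H/\Lambda$. Multiply by $1/k$ and sum, using $\sum_{k\le n}1/k\le\Lambda$. □

**3.3. Ordering costs.** Call online order $j$ *interior* if $j\le\nu-1$ and cycles $j-1$ and $j$ lie in a single phase. It is then a *backlog order* or a *stock order*, according to the phase. Let $\Phi_{\rm st}$ be the sum of $\varphi_j$ over the stock orders. Let $H_{\rm bl}$ and $H_{\rm st}$ be the total charges in the two kinds of phases.

**Lemma 3.3.** *We have $\Phi\le6F+H_{\rm bl}/\beta+\Phi_{\rm st}$ and $\xi\,\Phi_{\rm st}\le H_{\rm st}$.*

*Proof.* If $j$ is not interior, bound $\varphi_j$ by the sum, over the phases that meet cycle $j-1$, of the $f$-cost of the phase's offline order. This is valid by subadditivity. Suppose a phase meets cycles $a,\dots,b$. Order $j$ is interior whenever $a<j-1\le b-2$, so the phase is used at most three times. Each offline order has at most two phases, which gives $6F$.

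If $j$ is a backlog order, the offline plan serves no demand of cycle $j-1$ before period $t_j$. So $\mu(j-1)$ is at least the online shortage cost of that cycle, which is at least $\beta\varphi_j$ by (2).

Let $j$ be a stock order, and let $\tau\le t_{j-1}$ be the offline order period of its phase. Let $v$ be the last period of cycle $j$ in which the stock just before demand equals $u_v$. Such a period exists because $t_j$ qualifies. Nothing is discarded in the cycle after $v$, and the cycle ends with a backlog. Hence $d[v,t_{j+1}-1]>u_v$, and
$$\mu(j)\ge h(v-\tau)u_v\ge\xi\varphi_j .$$
Summing over $j$ completes the proof. □

Taking $\xi=\theta$ gives $\Phi_{\rm st}\le H_{\rm st}/\theta$. A random $\xi$ gives almost the same bound with a mean of only about $\theta/2$.

**Lemma 3.4.** *Let $f=K\delta$, $0<\theta<1/e$, $\beta=\sqrt\theta$ and $\eta=(\ln(1/\theta))^{-1/2}$. Draw $\xi$ once, uniformly from $[\eta\theta,\theta]$. Then*
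$$\mathbb E\,\Phi_{\rm st}\le\Big(\frac1{1-\eta}+\kappa\theta^{1/4}+4\eta\Big)\frac{H_{\rm st}}{\theta}.$$

*Proof.* Consider a stock phase that starts in period $\tau$, and let $J_t\ge0$ be the offline inventory at the end of period $t$. For $t>\tau$ in the phase, put $b_t=\xi K/(h(t-\tau))$, and call $t$ a *crossing* if $J_t\le b_t<J_{t-1}$. Since $J_{t-1}-J_t=d_t$, this has probability at most $\mu_t/((1-\eta)\theta K)$. So the stock orders $j$ for which cycle $j$ contains a crossing contribute at most $H_{\rm st}/((1-\eta)\theta)$ in expectation.

Now let $j$ be a stock order for which cycle $j$ has no crossing. In that cycle $b_t\le u_t$, because $\tau\le t_{j-1}$. As long as $J_{t-1}\le b_t$, induction from $t_j$ shows that the online stock just before demand is at least $J_{t-1}$, so that $I_t\ge J_t\ge0$. The cycle ends with a backlog. It therefore has a first period $\sigma$ with $J_{\sigma-1}>b_\sigma$, and all of its shortage occurs from $\sigma$ onward. Since $b_t$ decreases and there is no crossing,
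$$J_t>b_t\qquad(\sigma\le t<t_{j+1}).\tag{3}$$
Put $\ell=t_{j+1}-\sigma$ and $z=\ell/(\sigma-\tau)$.

*Case 1* ($z\le\theta^{-1/4}$). Rule 1 gives $s\ell\,d[\sigma,t_{j+1}-1]\ge\beta K$. Hence
$$\mu(j)\ge h(\sigma-\tau)\frac{\beta K}{s\ell}\ge\frac{\theta^{3/4}K}{\kappa}.$$
These orders contribute at most $\kappa\theta^{-3/4}H_{\rm st}$.

*Case 2* ($z>\theta^{-1/4}$). By (3), the offline holding cost incurred during cycle $j$ is at least
$$\xi K\sum_{t=\sigma}^{\sigma+\ell-1}\frac1{t-\tau}\ge\eta\theta K\ln(1+z)\ge\frac{\theta K}{4\eta}.$$
The total offline holding cost is $H_{\rm st}$, so these orders contribute at most $4\eta H_{\rm st}/\theta$. □

**Proof of the upper bounds in Theorem 3.1.** Take $\beta=\sqrt\theta$ and $\xi\le\theta\le1$. By Lemmas 3.1 and 3.2, the purchase cost is at most $(1+\kappa\beta)cD$, and
$$V\le(1+\psi)\Phi+\xi\Lambda F+\theta H+sD,\qquad\psi=(\kappa+2)\beta+\theta(1+\ln M).\tag{4}$$
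For $\xi=\theta$, Lemma 3.3 gives $\Phi\le6F+H/\theta$. Therefore
$$V\le\big(\theta\Lambda+6+6\psi\big)F+\Big(\frac{1+\psi}{\theta}+\theta\Big)H+sD.\tag{5}$$
With $\theta=\Lambda^{-1/2}$, both coefficients are $\sqrt\Lambda+O(\kappa\Lambda^{1/4})$. Choosing an optimal regular plan proves (a), and (U) for the deterministic class.

Next let $f=K\delta$, let $\theta$ be a constant multiple of $\Lambda^{-1/2}$, and draw $\xi$ as in Lemma 3.4. Then $\psi=o(1)$ and $\mathbb E\xi=(1+o(1))\theta/2$. Lemmas 3.3 and 3.4 turn (4) into
$$\mathbb EV\le(1+o(1))\Big(\frac{\theta\Lambda}{2}F+\frac H\theta\Big)+sD.\tag{6}$$
The choice $\theta=\sqrt{2/\Lambda}$ gives (U). For general $f$ with $K>0$, run the strategy designed for $K\delta$. By (1), passing to $f$ does not lower the offline overhead. It multiplies the online overhead by at most $1+\zeta$ and adds at most $L(1+\kappa\beta)D$. Since $\zeta$ is arbitrary, (U) follows. □

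By Lemma 2.1, inequalities (5) and (6) hold for every offline plan, regular or not.

**3.4. Lower bounds.** Let $K>0$, let $n$ be large, and let $\theta\ge1/\Lambda$. Define
$$T=\{t:\ G\le t\le n/G\},\qquad x_t=\frac{\theta K}{ht}.$$
Note that $\sum_{t\in T}1/t=(1-o(1))\Lambda$.

**Lemma 3.5.** *If $t\in T$ and $I_{t-1}-d_t\le-\varepsilon x_t$, then any strategy pays at least $K$ in $f$-costs and shortage costs during $[t,Gt)$.*

*Proof.* An order costs at least $K$. Without one, the shortage cost is at least $s\varepsilon x_t(G-1)t=(s/h)\varepsilon\theta(G-1)K$. This exceeds $K$ for large $n$, because $\varepsilon\theta G\ge\ln\Lambda$. □

**Lemma 3.6.** *Statement (L) holds for deterministic strategies with $R=\sqrt{\ln n}$.*

*Proof.* Let $\theta=\Lambda^{-1/2}$, and go through $T$ in increasing order. If $t$ is not blocked and $I_{t-1}\le(1-\varepsilon)x_t$, set $d_t=x_t$ and block the interval $[t,Gt)$. All other demands are zero.

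Suppose there are $m$ positive demands. The blocked intervals are disjoint, each costs the strategy at least $K$ by Lemma 3.5, and $1/t$ sums to at most $1+\ln G$ over each. For every $t\in T$ outside them, the holding cost of period $t-1$ exceeds $(1-\varepsilon)\theta K/t$. The overhead is thus at least
$$mK+(1-\varepsilon)\theta K\big((1-o(1))\Lambda-m(1+\ln G)\big)=(1-o(1))K(m+\sqrt\Lambda).$$
On the other hand, $W=K(1+m\theta)=K(m+\sqrt\Lambda)/\sqrt\Lambda$. □

**Lemma 3.7.** *Statement (L) holds for randomized strategies with $R=\sqrt{(\ln n)/2}$.*

*Proof.* Let $\theta=\sqrt{2/\Lambda}$. Independently for each $t\in T$, a *hit* occurs with probability $\theta/t$, and then $d_t$ is uniform on $[0,x_t]$. All other demands are zero. Hence $\mathbb EW\le K(1+\theta^2\Lambda/2)=2K$.

Call a hit at $t$ *costly* if $d_t\ge I_{t-1}^++\varepsilon x_t$ and there is no hit in $(t,Gt)$. The intervals $[t,Gt)$ of costly hits are disjoint, and Lemma 3.5 applies to each.

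Condition on the history before $t$, and put $y=I_{t-1}^+/x_t$ and $p=1-\theta\ln G=1-o(1)$. The holding cost of period $t-1$ is $y\theta K/t$. A costly hit occurs at $t$ with probability at least $p(\theta/t)(1-\varepsilon-y)^+$. So the expected overhead attributed to $t$ is at least
$$\frac{\theta K}{t}\big(y+p(1-\varepsilon-y)^+\big)\ge p(1-\varepsilon)\frac{\theta K}t .$$
The sum over $T$ is $(1-o(1))\sqrt{2\Lambda}\,K$, which is at least $(1-o(1))R\,\mathbb EW$. □

Together with Lemma 2.2, this completes the proof of Theorem 3.1.

**Remark 3.1.** The deterministic guarantee needs only an upper bound on $n$. Without one, use consecutive epochs of lengths $2^{4^i}$, $i\ge0$, and restart after each by discarding the stock and filling the backlog. Restricting an offline plan to one epoch's demand, and moving outside orders to the ends of the epoch, does not raise its overhead. The guarantees of the epochs grow geometrically, so the ratio remains $O(\sqrt{\ln n})$.

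## 4. Durable products without disposal

**Theorem 4.1.** *Suppose that stock may not be discarded. For every $f$ as in §2.2, a deterministic strategy that never holds stock has competitive ratio at most $(1+o(1))\ln n/\ln\ln n$. If $K>0$, every strategy, deterministic or randomized, has ratio at least $(1-o(1))\ln n/\ln\ln n$.*

*Proof.* We first prove (U). Use the strategy of §3.1 with $\xi=0$ and $\beta=1/\ln\Lambda$, and put $\Gamma=\Lambda/(\ln\Lambda)^3$. Let $j$ be a stock order whose phase starts at $\tau$. By (2),
$$\mu(j-1)\ge h(t_{j-1}-\tau)B_j\ge\frac{\beta\,(t_{j-1}-\tau)}{\kappa\,g_{j-1}}\,\varphi_j.\tag{7}$$
If $g_{j-1}\le\Gamma(t_{j-1}-\tau)$, this gives $\varphi_j\le(\kappa\Gamma/\beta)\mu(j-1)$. Otherwise $t_j-\tau>\Gamma(t_{j-1}-\tau)$. That can happen at most $1+\ln n/\ln\Gamma$ times in a phase, and each time $\varphi_j$ is at most the $f$-cost of the phase's offline order. Lemma 3.3 now yields
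$$\Phi\le\Big(7+\frac{\ln n}{\ln\Gamma}\Big)F+\frac{\kappa\Gamma}{\beta}H\le(1+o(1))\frac{\ln n}{\ln\ln n}(F+H).$$
By Lemma 3.1, $C\le(c+s)D+(1+2\beta)\Phi$, which proves (U).

For (L), use the notation of §3.4 with $\theta=1/\Lambda$. Let
$$m=\lfloor\ln n/\ln G\rfloor-2=(1-o(1))\ln n/\ln\ln n .$$
In periods $t=G,G^2,\dots,G^m$, draw $d_t$ independently and uniformly from $[0,x_t]$. All other demands are zero. Then $W\le K(1+m/\Lambda)=(1+o(1))K$.

For each of these periods put $\Delta_t=I_{t-1}-d_t$. Since $d_t$ is independent of $I_{t-1}$, we have $|\Delta_t|\ge\varepsilon x_t$ with probability at least $1-2\varepsilon$.

If $\Delta_t\le-\varepsilon x_t$, the strategy pays at least $K$ during $[t,Gt)$ by Lemma 3.5, and these intervals are disjoint. Suppose instead that $\Delta_t\ge\varepsilon x_t$. All later demands total at most $x_t/(G-1)\le\varepsilon x_t/2$. Since nothing can be discarded, at least $\varepsilon x_t/2$ units are held through period $n\ge G^2t$. For large $n$ this alone costs at least
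$$h\cdot\frac{\varepsilon x_t}2\cdot\frac{G^2t}2=\frac{\varepsilon G^2K}{4\Lambda}\ge mK .$$
In either case, the overhead is at least $K$ times the number of the $m$ periods with $|\Delta_t|\ge\varepsilon x_t$. Its mean is at least $(1-2\varepsilon)mK$, which proves (L). Lemma 2.2 finishes the proof. □

**Remark 4.1.** The three lower-bound proofs count no online purchase costs, and they use only that $I_{t-1}$ is fixed before $d_t$ is seen. They remain valid if the firm sees $d_t$ before choosing $q_t$, or if discarded stock is refunded at cost $c$.

The next consequence concerns stochastic inventory control with fixed ordering costs, as introduced by Scarf [9].

**Corollary 4.1.** *Let $K>0$. Consider the ratio of the optimal expected cost of a policy that knows the demand distribution to $\mathbb E\,C^*$. Its supremum over independent, not necessarily identically distributed, demands with $0<\mathbb ED<\infty$ is $(1+o(1))\sqrt{(\ln n)/2}$ with disposal and $(1+o(1))\ln n/\ln\ln n$ without it. The same holds if dependence is allowed.*

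*Proof.* Average (U) over the demands for the upper bounds. The distributions in (L) give the lower bounds. □

## 5. Profit, unbounded horizons and several products

In this section ordering costs are fixed-plus-linear. For a single product, $f=K\delta$ with $K>0$.

**5.1. Profit maximization.** The performance ratio of [13] is the supremum of $(Z^*-\mathbb EZ)/Z^*$. Fixed costs can bring $Z^*$ arbitrarily close to zero, so we impose a margin condition. Fix $\gamma\in(0,1)$, and call $\mathbf d\ne\mathbf 0$ *admissible* if $Z^*(\mathbf d)\ge\gamma(r-c)D$.

**Theorem 5.1.** *In each of the four classes of Table 1, the best-possible performance ratio over admissible demands is $(1+o(1))\frac{1-\gamma}{\gamma}R(n)$. The strategies that attain it do not depend on $\gamma$ or $r$.*

*Proof.* We have $Z^*=(r-c)D-V^*$ and $Z^*-Z=C-C^*$. For admissible demand, $V^*\le\frac{1-\gamma}\gamma Z^*$ and $D=O(Z^*)$. So (U) gives the upper bound.

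For the lower bound, play $k=\lceil\ln n\rceil$ consecutive rounds of (L), each of length $n'=\lfloor(n-1)/k\rfloor$. Note that $R(n')=(1-o(1))R(n)$. Let $\overline W\ge kK$ be the sum of the rounds' values of $W$. The total demand in the rounds is $o(\overline W)$.

Add a final demand $d_n=x\ge1$. Ordering once at the start of each round and once in period $n$ shows that $V^*\le\overline W+K$ for every $x$. Moreover, $V^*$ is continuous in $x$, being a minimum of finitely many affine functions. So there is a least $x\ge1$ for which the demand is admissible, and we choose it.

If $x>1$, admissibility holds with equality, and $Z^*=\frac\gamma{1-\gamma}V^*$. If $x=1$, then $Z^*\le(r-c)D=o(\overline W)$. In both cases $Z^*\le(1+o(1))\frac\gamma{1-\gamma}\overline W$. Every plan buys at least $D$ units, so
$$\mathbb E(Z^*-Z)\ge\mathbb E(V-V^*)\ge(1-o(1))R(n)\,\mathbb E\overline W .$$
Comparing this with the bound on $\mathbb EZ^*$ proves the claim. □

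**5.2. Whole units and an unbounded horizon.** The lower bounds use very small demands. If demand comes in whole units, the size of the fixed cost takes the place of the horizon.

**Theorem 5.2.** *Let demands, orders and discards be integers, and let the horizon be arbitrary and unknown. As $K\to\infty$ with $c,h,s$ fixed, the best-possible competitive ratio over all horizons is $(1+o(1))R(K)$ in each of the four classes.*

*Proof.* For the upper bounds, set $\Lambda=1+\ln(K/h)$ and replace each cap by $\lfloor u_t\rfloor$. The strategies then do not use $n$. The proofs change in four places.

- The rounded cap is zero when $t-t_{j-1}>K/h$. So only terms with $k\le K/h$ are needed in $Y$, and Lemma 3.2 holds with the new $\Lambda$.
- In Lemma 3.3, an integer demand that exceeds $\lfloor u_v\rfloor$ also exceeds $u_v$.
- In Lemma 3.4, $J_{t-1}$ is an integer, so $J_{t-1}\le u_t$ implies $J_{t-1}\le\lfloor u_t\rfloor$.
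- In (7), $B_j\ge1$, so $\mu(j-1)\ge K$ once $t_{j-1}-\tau\ge K/h$. At most $2+\ln(K/h)/\ln\Gamma$ stock orders per phase remain to be charged to $F$.

For the lower bounds, take $n=\lfloor K/(h(\ln K)^4)\rfloor$ and $\Lambda=1+\ln n$, so that $\ln n=(1-o(1))\ln K$. Use the three constructions with each demand rounded up. Since $x_t\ge(\ln K)^4/\Lambda\to\infty$, rounding multiplies $\mathbb EW$ by $1+o(1)$. The online estimates in Lemmas 3.6 and 3.7 are unaffected. In Theorem 4.1, the probability that $|\Delta_t|<\varepsilon x_t$ is now at most $2\varepsilon+1/x_t=o(1)$, and the later demands total at most $2x_t/(G-1)\le\varepsilon x_t/2$. All other error terms depend only on $\Lambda$, $c$, $h$ and $s$. □

**5.3. Several products.** Consider a fixed finite set of products with costs $c_i,h_i,s_i>0$. Ordering the set $A$ in one period incurs a setup cost $K(A)$. Assume that $K(\cdot)$ is monotone and subadditive, $K(\varnothing)=0$, and $K_i=K(\{i\})>0$. This includes the joint replenishment problem. Define
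$$\chi=\max_{A\ne\varnothing}\frac{\sum_{i\in A}K_i}{K(A)} .$$

**Theorem 5.3.** *With disposal, the best-possible competitive ratio is $(1+o(1))\sqrt{\chi\ln n}$ for deterministic strategies and $(1+o(1))\sqrt{\chi(\ln n)/2}$ for randomized ones.*

*Proof.* Take $\theta=(\chi\Lambda)^{-1/2}$ in the deterministic case and $\theta=\sqrt{2/(\chi\Lambda)}$ in the randomized case.

For the upper bounds, run the strategy of §3 separately for each product, with $f=K_i\delta$. By subadditivity, the total cost is at most the sum of the single-product costs. An offline plan with setup cost $F$ induces single-product plans with $\sum_iF_i\le\chi F$ and $\sum_iH_i=H$. Summing (5), or (6), over the products gives the claim.

For the lower bounds, let $A$ attain $\chi$ and put $x_{it}=\theta K_i/(h_it)$. By monotonicity, Lemma 3.5 holds for product $i$ with $K_i$ in place of $K$. The offline plan orders everything in period 1, and its purchase cost is negligible as in Lemma 2.2.

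Against a deterministic strategy, consider each unblocked $t\in T$ in turn. If some $i\in A$ has $I_{i,t-1}\le(1-\varepsilon)x_{it}$, demand $x_{it}$ of one such product and block $[t,Gt)$. Let $X$ be the sum of $K_i$ over these demands, so that there are at most $X/\min_iK_i$ of them. Every $t\in T$ outside the blocked intervals accounts for holding cost at least $(1-\varepsilon)\theta\chi K(A)/t$. As in Lemma 3.6,
$$C\ge(1-o(1))\big(X+\theta\Lambda\chi K(A)\big),\qquad C^*\le(1+o(1))\big(K(A)+\theta X\big).$$
The ratio is at least $(1-o(1))\sqrt{\chi\Lambda}$.

Against a randomized strategy, let a hit occur at $t\in T$ with probability $|A|\theta/t$, independently over time. It falls on a uniformly chosen $i\in A$ and has size uniform on $[0,x_{it}]$. Call it costly if its size is at least $I_{i,t-1}^++\varepsilon x_{it}$ and no product is hit in $(t,Gt)$. The calculation of Lemma 3.7 applies to each product with $p=1-|A|\theta\ln G$. It gives
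$$\mathbb E\,C\ge(1-o(1))\,\theta\Lambda\chi K(A),\qquad\mathbb E\,C^*\le(1+o(1))\Big(1+\frac{\theta^2\Lambda\chi}2\Big)K(A).$$
The ratio is at least $(1-o(1))\sqrt{\chi\Lambda/2}$. □

## 6. Future research

Our error terms vanish slowly, and the exact ratios for a given $n$ remain open. So does the best leading constant for divisible demand when no bound on the horizon is known. We have proved the randomized improvement for each fixed $f$ with $K>0$, but not uniformly over concave costs. Finally, we assumed stationary costs and a single stocking point. In a multi-echelon system the speculative stock could be pooled upstream, and it would be interesting to find the quantity that replaces $\chi$.
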